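\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Cells or Cell-Free? A Sharp Threshold for Large-Degree mmWave Association under Independent Blockage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to associate users with access points (APs) in a millimeter wave (mmWave) network. Every user is linked to $d$ APs and every AP to $d$ users. Each link is unblocked independently with probability $c/d$, and each slot serves a maximum matching of unblocked links. For fixed $c$ and all sufficiently large $d$, we prove that disjoint fully connected cells are the unique throughput-maximizing topology if $c<\ln4$, and the unique throughput-\emph{minimizing} topology if $\ln4<c<e$. For $c>\ln4$ with $c\ne e$, cell-free topologies of sufficiently large girth are optimal up to $O(d^{-11/10})$ per user, and they beat cells by $\Omega(1/d)$. The proofs rest on a spectral formula for the order-$1/d$ term of the expected matching number. It holds uniformly over all regular bipartite graphs, as an expansion for $c<e$ and as an upper bound for $c>e$.
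\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{illimeter} wave links are easily blocked, so a reliable network keeps each user attached to several APs. Wang et al.\ \cite{wang} study such a dense, cell-free network. In each slot a user may use one AP, an AP may accept a limited number of users, and the links are unreliable. They design routing and learning algorithms for this architecture, assuming that every user can reach every AP.

In a large network the architecture is itself a decision, because each device can track only a limited number $d$ of beams. One option is to form \emph{cells}: disjoint groups of $d$ users and $d$ APs, fully connected inside. The opposite option is a \emph{cell-free} topology in which different users have almost disjoint sets of APs. The choice limits what any scheduler can achieve. This raises the question: \textit{among all topologies with the same number of links per device, which one carries the most traffic under blockage?}

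\noindent\textbf{Limitations of Existing Results.}
Work on flexible service systems favors well-connected designs. Long chains beat short ones \cite{jordan,simchi}, expanders are more robust than modular architectures \cite{tsitsiklis}, and random regular graphs have optimality properties when nodes are randomly absent \cite{li}. There the uncertainty lies at the nodes, whereas blockage acts on links. Extremal graph theory points the other way. Unions of $K_{d,d}$ maximize the normalized matching polynomial \cite{davies}, and the infinite tree gives the lower bound for bipartite graphs \cite{csikvari}. These theorems count matchings and do not control the largest matching after links fail. Heinecke, Perkins and Reyzin \cite{heinecke} compare topologies under edge percolation, with the spread of an infection as the objective.

For our objective, the leading term as $d\to\infty$ is the Karp--Sipser constant \cite{karp,bls,nuti}. It is the same for all regular topologies, so it cannot rank them. The ranking is decided by the next term.

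\noindent\textbf{A Threshold for Cell-Free Design.}
We assume independent blockage, unit capacities and equal degrees on both sides. The mean number $c$ of unblocked links per user is fixed, and $d$ is large in terms of $c$. The network size is arbitrary. Our contributions are as follows.
\begin{itemize}
\item \textbf{A Throughput Formula.} For $c<e$ we compute the order-$1/d$ term of the throughput of every topology from its spectrum. For $c>e$ the same expression is an upper bound. Cycles of all lengths enter with a common sign, which changes at $c=\ln4$.
\item \textbf{Exact Extremality of Cells.} Cells are the unique best topology for $c<\ln4$ and the unique worst one for $\ln4<c<e$. These statements have no error term.
\item \textbf{Asymptotic Optimality of Cell-Free Networks.} For $c>\ln4$ with $c\neq e$, large girth is optimal up to $o(1/d)$, while cells lose $\Omega(1/d)$.
\end{itemize}

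\section{System Model and Problem Formulation}

\subsection{System Model}
There are $n$ users and $n$ APs. A \emph{topology} is a simple $d$-regular bipartite graph $G$ between them. In each slot the links are \emph{open} (unblocked) independently with probability $p=c/d$. The controller sees the open graph $G_p$ and serves a matching in it. These are the two per-slot constraints of \cite{wang} with AP capacity one. Unlike in \cite{wang}, link states are observed, and a request waits at its user until it is served.

\subsection{Problem Formulation}
Let $\nu$ denote the size of a maximum matching. The per-user throughput with saturated users is
\[
f(G)=\E\,\nu(G_p)/n .
\]
We maximize $f$ over topologies of all sizes. A \emph{cellular} topology is a disjoint union of copies of $K_{d,d}$, and its throughput is $f(K_{d,d})$.

Let $P$ be the adjacency matrix of $G$ divided by $d$, and put
\[
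\delta(G)=1-\frac{d}{2n}\tr P^4 .
\]
This is the probability that a three-step random walk from a uniform vertex ends at a non-neighbor of its start. It vanishes exactly for cellular topologies. Throughout, implicit constants depend only on $c$.

\section{Topology Design and Analysis}

\subsection{The Cell-Free Benchmark}
Let $g(t)=(1-pt)^{d-1}$. Let $y$ be the largest fixed point of $g\circ g$ in $[0,1]$, and set
\[
x=g(y),\qquad \theta=c^2xy,\qquad \kappa=1-x-y .
\]

\begin{lemma}\label{lem:tree}
Fix $c>0$ with $c\ne e$. As $d\to\infty$, $x$ and $y$ converge at rate $O(1/d)$, and $\lim\theta\in(0,1)$. The limit of $\kappa$ is negative for $c<\ln4$ and positive for $c>\ln4$. For large $d$ we have $x=y$ if $c<e$, and in all cases the throughput of topologies with girth tending to infinity converges to
\[
f_\infty=2-(1-px)^d-(1-py)^d-cxy .
\]
\end{lemma}

\subsection{The Throughput Formula}
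Define
\[
\Lambda(G)=\frac12\sum_{k\ge2}\theta^k\tr P^{2k}.
\]
Every entry of a positive power of $P$ is at most $1/d$. Hence $0\le\Lambda(G)/n\le\theta^2/((1-\theta)d)$, and cells attain the upper bound.

\begin{theorem}\label{thm:formula}
Fix $c>0$ with $c\ne e$. For all sufficiently large $d$ and every topology $G$,
\begin{equation}\label{eq:main}
f(G)\le f_\infty-\frac{\kappa}{2}\cdot\frac{\Lambda(G)}{n}+O(d^{-11/10}).
\end{equation}
If $c<e$, then \eqref{eq:main} holds with equality.
\end{theorem}

\subsection{Optimal Topologies}

\begin{theorem}\label{thm:opt}
For every $c>0$ other than $\ln4$ and $e$, there are $\gamma>0$ and $d_0$ such that the following hold for all $d\ge d_0$ and every topology $G$.
\begin{enumerate}
\item If $c<\ln4$, then $f(G)\le f(K_{d,d})-\gamma\,\delta(G)/d$.
\item If $\ln4<c<e$, then $f(G)\ge f(K_{d,d})+\gamma\,\delta(G)/d$.
\item If $c>\ln4$, then $f(G)\le f_\infty-\gamma(1-\delta(G))/d+O(d^{-11/10})$.
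\end{enumerate}
\end{theorem}

The differences in throughput are small, but they decide whether delay is finite near capacity.

\begin{corollary}
In the setting of Theorem~\ref{thm:opt}, with $d_0$ large enough, let blockage be independent across slots. Let each user receive independent Bernoulli requests at a common rate. If $c<\ln4$ and $G$ is not cellular, there are rates at which cells admit finite mean delay while $G$ is unstable under every policy. If $c>\ln4$, there are rates at which cells are unstable under every policy while some topology of large girth admits finite mean delay.
\end{corollary}
\begin{proof}
Above rate $f(G)$ the expected backlog grows linearly. In a vertex-transitive topology, a uniformly random maximum matching serves each user with probability $f(G)$, independently across slots. This gives finite mean delay at every smaller rate. Cells are vertex-transitive. So are bipartite Cayley graphs, and these exist with any degree $d$ and arbitrarily large girth, because a free product of $d$ groups of order two is residually finite. Apply Theorem~\ref{thm:opt} and Lemma~\ref{lem:tree}.
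\end{proof}

\begin{remark}
Using fewer links does not help. A bipartite graph with equal sides and degrees at most $d$ extends to a $d$-regular multigraph. Take $d$ copies of its vertex set, and spread parallel edges over distinct cyclic shifts, with shift zero for the original edges. The result is a topology containing $d$ disjoint copies of the original graph.
\end{remark}

\subsection{Proof Sketch of Theorems~\ref{thm:formula} and~\ref{thm:opt}}
Call a vertex \emph{available} if some maximum matching misses it.

\textbf{Cutting a link.} For $c<e$ we replace a link by two independent pendant edges. Up to a known constant, the change in the expected matching number is essentially $p$ times the covariance of the availabilities of its endpoints.

\textbf{The sign.} Deleting a user changes the availability of an AP exactly when deleting that AP changes the availability of the user. This event enters the covariance with coefficient $2x-1$, whose limit vanishes at $c=\ln4$.

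\textbf{Exactness.} The error is bounded per edited link. Every topology is within $O(\delta(G)nd)$ edits of cells, so the error stays below the main term however small $\delta(G)$ is.

\textbf{Beyond $c=e$.} Here we construct a vertex cover by peeling and compute its expected size to order $1/d$.

\begin{remark}
The availability recursion is the one used in \cite{zdeborova,bls}. Replacing edges by independent fields is the interpolation idea of \cite{franz}. Physicists have used loops to describe finite-size corrections in other matching problems \cite{lucibello}. Our peeling is one half of Karp--Sipser leaf removal \cite{karp}, also known as hypergraph collapse \cite{darling}. To our knowledge, the uniform expansion, the threshold $\ln4$ and the extremal statements are new.
\end{remark}

\section{Conclusion}
For large degree and independent blockage, cells turn from the best topology into the worst as the mean number of open links per user passes $\ln4\approx1.39$. Our results do not cover $c=\ln4$, $c=e$, small degrees or larger AP capacities, and the value of $d_0$ given by the proof is very large. We prove optimality of large girth only up to $O(d^{-11/10})$.

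\section{Appendix}
Put $\eps=d^{-1/5}$ and $\ell=\lceil\ln^2d\rceil$, and assume that $d$ is large. We write $v\sim w$ for adjacency, whether or not the edge is open.

\subsection{Proof of Lemma~\ref{lem:tree}}
The map $g\circ g$ is within $O(1/d)$ in $C^1[0,1]$ of $\psi(t)=\exp(-ce^{-ct})$. We have $\psi'(t)=c\,ae^{-a}$ with $a=ce^{-ct}$. Let $t_0$ solve $t_0=e^{-ct_0}$.

If $c<e$, then $\psi$ is a contraction with fixed point $t_0$, and $ct_0<1$. Moreover $t_0$ decreases in $c$ and equals $1/2$ at $c=\ln4$.

If $c>e$, then $\psi'(t_0)=(ct_0)^2>1$. Since $\psi'$ is strictly unimodal, $\psi$ has exactly three fixed points $\bar x<t_0<\bar y$. All are simple, and $t\mapsto e^{-ct}$ swaps the outer two. Their slope is $c^2\bar x\bar y<1$. As $c\bar y>1$,
\[
\bar y=e^{-c\bar x}<e^{-\bar x/\bar y}<(1+\bar x/\bar y)^{-1},
\]
so $\bar x+\bar y<1$. This proves the claims about $x,y,\theta,\kappa$.

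Bordenave, Lelarge and Salez \cite{bls} prove the following. If finite graphs converge locally to a unimodular Galton--Watson tree whose degree law has finite mean and generating function $\varphi$, then the fraction of vertices missed by a maximum matching tends to $\max_{[0,1]}F$, where
\[
F(t)=t\varphi'(1-t)+\varphi(1-t)+\varphi\big(1-\varphi'(1-t)/\varphi'(1)\big)-1 .
\]
For large girth, $\varphi(z)=(1-p+pz)^d$. Then $F(t)=ctg(t)+(1-pt)^d+(1-pg(t))^d-1$, and $F'(t)$ has the sign of $g(g(t))-t$. The maximum is therefore $F(x)=F(y)=1-f_\infty$. \qed

\subsection{Availability, Peeling and Concentration}
A \emph{fragment} is a finite bipartite graph $H$ in which each vertex $v$ also carries $k_v\le d-\deg v$ \emph{stubs}. A stub is an edge to a private leaf. Ordinary edges are open with probability $p$ and stubs with probability $px$, all independently. Stubs are allowed only when $c<e$. The \emph{defect} of $H$ is $\max_v(d-\deg v-k_v)$. Deleting a vertex raises it by at most one.

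\textbf{Availability.} Write $\nu(H)$ for the matching number of the open graph, and $a_v(H)=1-\nu(H)+\nu(H-v)$. By considering the possible partners of $v$,
\begin{equation}\label{eq:rec}
a_v(H)=\one\{v\text{ has no open stub and no open edge to any }w\text{ with }a_w(H-v)=1\}.
\end{equation}
The definition also gives the symmetric identity
\begin{equation}\label{eq:J}
J_H(u,v):=a_u(H-v)-a_u(H)=a_v(H-u)-a_v(H).
\end{equation}
We have $J_H(u,v)\ge0$ for vertices on opposite sides and $J_H(u,v)\le0$ for vertices on the same side. This is due to Shapley \cite{shapley}, and also follows from \eqref{eq:rec} by induction. Consequently, adding an open edge between opposite vertices $u,v$ raises $\nu$ by $a_u(H)a_v(H-u)=a_u(H)a_v(H)$.

\textbf{Peeling.} For $H$ without stubs, let $K_0(H)=\emptyset$. Let $K_{r+1}(H)$ be the set of APs $v$ such that some user has an open edge to $v$ and all its other open edges into $K_r(H)$. These sets increase with $r$. They shrink when a user is deleted, and they grow on the remaining APs when an AP is deleted.

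Let $V$ be a set of APs, and $A$ the set of users with an open edge to $V$. Until a point of $V$ is added, users in $A$ can add only points of $V$. Up to that time the peelings of $H$ and $H-V-A$ agree. Hence
\begin{equation}\label{eq:peel}
\begin{aligned}
V\cap K_{r+1}(H)\neq\emptyset\iff{}&\text{some user has exactly one open edge to }V\\
&\text{and all its other open edges into }K_r(H-V-A).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:conc}
In every fragment of defect at most $\sqrt d$, each of the following holds with probability at least $1-d^{-10}$.
\begin{enumerate}
\item For $c<e$ and a given vertex $v$: $\;pxk_v+p\sum_{w\sim v}a_w(H-v)=cx+O(\eps)$.
\item For $c>e$, a given user $u$ and a given $r\in[\ell,6\ell]$: $\;p\,|\{w\sim u:w\notin K_r(H-u)\}|=cy+O(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat both parts through indicators $a^t_v(H)$. In part 1, let $a^t=a$ for all $t$. In part 2, let $a^{2r}_v(H)=\one\{v\notin K_r(H)\}$ for APs. For users, let $a^{-1}_u=0$, and let $a^{2r+1}_u(H)$ indicate that all open neighbors of $u$ lie in $K_r(H-u)$. In both parts $a_v^t$ depends only on the open component of $v$, and \eqref{eq:rec}--\eqref{eq:peel} give two properties.
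\begin{itemize}
\item[(S1)] Deleting a vertex on the side of $v$ cannot raise $a^t_v$. Deleting a vertex on the other side cannot lower it.
\item[(S2)] $a_v^{t+1}(H)$ is at least the right side of \eqref{eq:rec} with $a^t$ in place of $a$. Equality holds if $v$ has at most one open ordinary edge.
\end{itemize}
Put $m^t_v=pxk_v+p\sum_{w\sim v}a^t_w(H-v)$. Given the edges of $H-v$, the event in (S2) has probability $e^{-m_v^t}+O(1/d)$.

Suppose that $\PP(m_v^t>\mu)\le\eta$ for all $v$ on one side, in all fragments of defect at most $j\le d^{0.6}$. If stubs are allowed, suppose also that $\mu\ge cx$. We claim that, for defect at most $j-3d^{0.55}$, the bounds
\begin{equation}\label{eq:step}
m^{t+1}\ge ce^{-\mu}-O(\eps)\ \text{ on the other side},\qquad
m^{t+2}\le c\exp(-ce^{-\mu})+O(\eps)\ \text{ on the same side}
\end{equation}
each fail at a given vertex $v$ with probability at most $d^2\eta+\exp(-d^{0.09})$. The stubs at $v$ respect both bounds because $\mu\ge cx$. Put $H'=H-v$, and split the neighbors of $v$ into $O(\sqrt d)$ blocks $W$ of size at most $\sqrt d$.

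For the first bound, apply (S1) and (S2). For $w\in W$, $a_w^{t+1}(H')$ is at least the indicator that $w$ has no open stub and no open edge to a vertex with $a^t=1$ in $H'-W$. Given $H'-W$, these indicators are independent. Their means are at least $e^{-\mu}-O(1/d)$, except with probability $|W|\eta$. Apply Hoeffding's inequality with deviation $d^{0.3}$, and sum over blocks.

For the second bound, expose the edges and stubs at $W$, one vertex at a time. Let $N$ be the set of ordinary open neighbors found. By binomial tail bounds, except with probability $O(\exp(-d^{0.1}))$, we have $|N|\le d^{0.55}$, and at most $d^{0.2}$ vertices of $W$ share an open neighbor with another vertex of $W$. Call $z\in N$ \emph{free} if it has no open stub and no open edge to a vertex with $a^t=1$ in $H'-W-N$.

Suppose that $w\in W$ shares no open neighbor and has a free open neighbor $z$. Then $a_w^{t+2}(H')=0$. Indeed, by (S1) we may delete $N\setminus\{z\}$, which separates the rest of $W$ from $w$, and then apply (S2) twice. The same conclusion holds if $w$ has an open stub, by deleting all of $N$.

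Given the exposed edges and $H'-W-N$, the vertices of $N$ are free independently. Each is free with probability at least $e^{-\mu}-O(1/d)$, except on an event of probability $d^{0.55}\eta$. Outside the exceptional events, $\sum_{w\in W}a^{t+2}_w(H')$ is thus dominated by $d^{0.2}$ plus a sum of $|W|$ independent indicators with means at most $\exp(-ce^{-\mu})+O(\eps)$. Hoeffding's inequality proves \eqref{eq:step}.

Iterate the second bound $O(\ell)$ times from the trivial bound $\mu=c$. The failure probability stays below $d^{-11}$, and the defect used is below $d^{0.6}-\sqrt d$. The largest fixed point of $\psi$ attracts from above and has slope less than one. So after $\ell$ steps the bound is $cy+O(\eps)$. In part 1, $y=x$, and the first bound in \eqref{eq:step} gives the matching lower bound. In part 2, we also iterate from $m^{-1}=0$. This keeps $m^{2r-1}\le cx+O(\eps)$, and the first bound gives $m^{2r}\ge cy-O(\eps)$.
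\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula} for $c<e$}
For a fragment $H$, let $Q$ be $px$ times its adjacency matrix, ignoring stubs. Its row sums are at most $cx<1$, and the entries of $Q^k$ are at most $px(cx)^{k-1}$.

\begin{lemma}\label{lem:cov}
Let $H$ have defect at most one, and let $u,v$ lie on opposite sides. Then $\E a_u=x+O(\ell/d)$, $\E J_H(u,v)=O(1/d)$, and
\[
\Cov(a_u,a_v)=(2x-1)\,x\sum_{k\ge1}k\,Q^{2k-1}(u,v)+O(\eps/d).
\]
\end{lemma}

\begin{proof}
Each step below bounds a worst-case error $e_j$, taken over fragments of defect at most $j$, by $\vartheta e_{j+2}+s$ with a fixed $\vartheta<1$. Iterating $\ell$ times from a constant bound gives $e_j=O(s)$. Only defects $O(\ell)$ occur, so Lemma~\ref{lem:conc} applies throughout. The series in $Q$ below have entries $O(1/d)$, and deleting a vertex changes their other entries by $O(d^{-2})$.

By \eqref{eq:rec}, $\E[a_u\mid H-u]=F_u(Z)$, where $Z=\sum_{w\sim u}a_w(H-u)$ and $F_u(Z)=(1-px)^{k_u}(1-p)^Z$. On the range given by Lemma~\ref{lem:conc}, $F_u=x+O(\eps)$ and $F_u'=-px(1+O(\eps))$.

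\emph{Step 1: response to a deletion.} Let $v\ne u$ be on either side. Deleting $v$ changes all terms of $Z$ in the same direction. Hence $R_H(u,v)=\E|J_H(u,v)|$ satisfies
\[
R_H(u,v)=(1+O(\eps))\Big[xQ(u,v)+\sum_{w\ne v}Q(u,w)R_{H-u}(w,v)\Big]+O(d^{-9}).
\]
Iteration gives
\begin{equation}\label{eq:R}
R_H(u,v)=x\sum_{k\ge1}Q^k(u,v)+O(\eps/d).
\end{equation}

\emph{Step 2: covariances.} Put $a'_u=a_u(H-v)$ and $a'_v=a_v(H-u)$. By \eqref{eq:J},
\[
\Cov(a_u,a_v)=\Cov(a'_u,a'_v)-\Cov(J,a'_u+a'_v)+\Var J .
\]
The last two terms are $O(1/d)$ by \eqref{eq:R}. For opposite sides, $J=1$ forces $a'_u=a'_v=1$, so these two terms contribute $(2x-1)R_H(u,v)+O(\eps/d)$.

Given $H-u-v$, the variables $a'_u,a'_v$ are independent, with means $F_u(Z_u)$ and $F_v(Z_v)$. Here $Z_u,Z_v$ count their available neighbors in $H-u-v$. The function $F_u(Z)+pxZ$ is bounded, and is $O(\eps p)$-Lipschitz on the typical range. Its variance is therefore $O(\eps^2p^2\Var Z_u+d^{-10})$. By Cauchy--Schwarz,
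\[
\Cov(a'_u,a'_v)=p^2x^2\Cov(Z_u,Z_v)+O\big(\eps p^2(\Var Z_u+\Var Z_v)+d^{-4}\big).
\]
Let $C_j$ be the supremum of $|\Cov(a_u,a_v)|$ over distinct vertices at defect at most $j$. Diagonal terms contribute $O(1/d)$, so $C_j\le(\theta+O(\eps))C_{j+2}+O(1/d)$. Thus $C_j=O(1/d)$ and $p^2\Var Z_u=O(1/d)$. For opposite sides we now have
\[
\Cov_H(a_u,a_v)=\sum_{w\neq v,\,z\ne u}Q(u,w)\Cov_{H-u-v}(a_w,a_z)Q(z,v)+(2x-1)R_H(u,v)+O(\eps/d).
\]
Only odd powers in \eqref{eq:R} join opposite sides. Iteration gives the stated formula.

\emph{Step 3: means.} The variance bound gives $\E a_u=F_u(\E Z)+O(1/d)$. So the supremum $e_j$ of $|\E a_u-x|$ satisfies $e_j\le(cx+O(\eps))e_{j+1}+O(\ell/d)$.
\end{proof}

For a bipartite graph $H$ with degrees at most $d$, let $H^\circ$ be obtained by adding stubs until the defect is zero. Define
\[
\Phi(H)=\E\nu(H^\circ)-|V(H)|\big(1-(1-px)^d\big)+|E(H)|\,px^2,\qquad
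\Lambda(H)=\frac12\sum_{k\ge2}\tr Q^{2k},
\]
and $\mathcal E(H)=\Phi(H)-(x-\frac12)\Lambda(H)$. These functions are additive over components and vanish on isolated vertices. For a topology, $\Phi(G)=n(f(G)-f_\infty)$, and $\Lambda$ agrees with its earlier definition.

\begin{lemma}\label{lem:edit}
If $H,H'$ have the same two sides and degrees at most $d$, then
\[
|\mathcal E(H)-\mathcal E(H')|=O(\eps d^{-2})\,|E(H)\triangle E(H')|.
\]
\end{lemma}

\begin{proof}
By passing through $H\cap H'$, we may assume $H'=H+uv$. Remove one stub at $u$ and one at $v$ from $H^\circ$, and compute $a_u,a_v,J$ in this fragment. An open edge $uv$ adds $a_ua_v$ to its matching number. An open stub adds $a_u$ or $a_v$, and both together add $a_u+a_v+J$. By Lemma~\ref{lem:cov},
\begin{align*}
\Phi(H')-\Phi(H)&=p\,\E[(a_u-x)(a_v-x)]-p^2x^2\,\E J\\
&=(x-\tfrac12)\sum_{k\ge2}2k\,px\,Q^{2k-1}(u,v)+O(\eps d^{-2}).
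\end{align*}
The term $k=1$ is absent because $uv\notin E(H)$. The last sum is the contribution to $\Lambda(H')-\Lambda(H)$ of closed walks that use $uv$ once. Closed walks of length $2k\ge4$ that use it at least twice have total weight $O(k^2(cx)^{2k}d^{-3})$, which sums to $O(d^{-3})$.
\end{proof}

Comparing $G$ with the edgeless graph gives $|\mathcal E(G)|=O(n\eps/d)$. Since $x-\frac12=-\kappa/2$, this proves Theorem~\ref{thm:formula} for $c<e$. \qed

\subsection{Proof of Theorem~\ref{thm:formula} for $c>e$}
Here $\tO$ hides powers of $\ell$, and $\approx$ means equality up to $\tO(\eps/d)$. Put
\[
\Gamma=\theta P^2,\qquad T=(I-\Gamma)^{-1},\qquad M=T-I .
\]
The entries of $M$ and $PT$ are $O(1/d)$. For a deleted vertex set $D$ and a round $r$, let $b_w(D)=\one\{w\notin K_r(G-D)\}$ for APs $w\notin D$, and $b_w(D)=0$ for $w\in D$. For a set of users $U\subseteq D$ and $u\in U$, put
\[
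\pi_u(D)=\prod_{w\sim u}(1-p\,b_w(D)),\qquad F(U;D)=\E\prod_{u\in U}(1-\pi_u(D)).
\]
For a set $V$ of APs, let $A$ be their open neighbors in $G-D$, and let $A_1$ be those with exactly one open edge to $V$. By \eqref{eq:peel},
\begin{equation}\label{eq:joint}
\PP\big(V\cap K_{r+1}(G-D)=\emptyset\big)=\E\,F(A_1;D\cup V\cup A).
\end{equation}
We use this with $|V|\le2$, and discard the negligible event that a point of $V$ has more than $\ell$ open edges. Each of the three iterations below takes $\ell$ further rounds. So we may finish at $r=5\ell$, using only rounds above $\ell$ and sets of size $O(\ell^2)$. Lemma~\ref{lem:conc} gives $\pi_u=x+O(\eps)$ with probability $1-d^{-10}$, and then \eqref{eq:joint} gives $\E b_w=y+\tO(\eps)$. For $V=\{v\}$ and a neighbor $u\notin D$ of $v$, we will use
\begin{equation}\label{eq:avg}
\E\big[\one\{u\in A\}(1-x)^{|A|-1}\big]=py\,(1+\tO(1/d)),
\end{equation}
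and its analogue $p^2y\,(1+\tO(1/d))$ for two specified neighbors and exponent $|A|-2$.

\emph{Step 1: response to a deletion.} For an AP $v$ and a user $u$, define
\[
(\rho(v,z),\sigma(u,z))=
\begin{cases}
\big(cxy\,(PT)(v,z),\ xM(u,z)\big),&z\text{ a user},\\
\big(-yM(v,z),\ -cxy\,(PT)(u,z)\big),&z\text{ an AP}.
\end{cases}
\]
We claim that, for distinct $v,z\notin D$,
\begin{equation}\label{eq:resp}
\E b_v(D+z)-\E b_v(D)\approx\rho(v,z),\qquad
F(U;D+z)-F(U;D)\approx(1-x)^{|U|-1}\sum_{u\in U}\sigma(u,z).
\end{equation}
Deleting $z$ moves all the $b_w$ in one direction. So the change in $F$ is
\[
(1+\tO(\eps))\,(1-x)^{|U|-1}\,px\sum_{u\in U}\sum_{w\sim u}\E[b_w(D+z)-b_w(D)]+O(d^{-9}).
\]
Insert this in \eqref{eq:joint} and use \eqref{eq:avg}. If $z$ is a user in $A$, its deletion instead removes the factor $1-\pi_z$. The resulting linear equations are
\[
\sigma(\cdot,z)=cxP\big(\rho(\cdot,z)-y\one_z\big),\qquad
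\rho(\cdot,z)=cyP\big(\sigma(\cdot,z)+x\one_z\big),
\]
read on users and on APs respectively. The kernels above solve them. In each round, the worst error in the first part of \eqref{eq:resp} is multiplied by at most $\theta+\tO(\eps)$ and increased by $\tO(\eps/d)$. This proves \eqref{eq:resp}.

\emph{Step 2: covariances.} On the APs, put
\[
\Sigma=y(1-y)T+y\kappa MT,\qquad C=\Sigma-y(1-y)I .
\]
We claim that $\Cov(b_v,b_{v'})\approx C(v,v')$ for $v\ne v'$. Let $\chi$ be the worst error at round $r$. Let $A,A'$ be the independent open neighborhoods of $v,v'$, and put $D^*=D\cup\{v,v'\}\cup A\cup A'$. By \eqref{eq:joint}, the covariance at round $r+1$ is the mean of
\[
F(A\triangle A';D^*)-F(A;D\cup\{v\}\cup A)\,F(A';D\cup\{v'\}\cup A').
\]
The event $|A\cap A'|\ge2$ has probability $O(d^{-2})$. Three contributions remain, each given below as a matrix evaluated at $(v,v')$.
\begin{itemize}
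\item The event $|A\cap A'|=1$ has probability $O(1/d)$. On it the difference is $(1-x)^{|A|+|A'|-2}(2x-x^2)+\tO(\eps)$. This contributes $y(2-x)\Gamma$.
\item For disjoint $A,A'$, replace the deleted sets in the product by $D^*$. By \eqref{eq:resp}, each of the two replacements contributes $-y^2M$ from the other AP and $y(1-x)\Gamma M$ from its open neighbors.
\item What is left is the covariance of two products in the same graph $G-D^*$. Linearize them as in Step 2 of Lemma~\ref{lem:cov}. Up to $\tO(\eps)(\chi+1/d)$, the result is
\[
(1-x)^{|A|+|A'|-2}\,p^2x^2\sum_{u\in A,\,u'\in A'}\ \sum_{w\sim u,\,w'\sim u'}\Cov(b_w,b_{w'}).
\]
This contributes $\Gamma\Sigma\Gamma$, with error at most $(\theta^2+\tO(\eps))\chi+\tO(\eps/d)$.
\end{itemize}
All these matrices are functions of $\Gamma$, and direct substitution verifies
\[
C=y(2-x)\Gamma-2y^2M+2y(1-x)\Gamma M+\Gamma^2\Sigma .
\]
The error therefore contracts, which proves the claim.

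\emph{Step 3: means.} By Steps 1 and 2 and \eqref{eq:joint}, the quantity $\zeta_r=\max_v|\E b_v(\emptyset)-y|$ satisfies $\zeta_{r+1}\le(\theta+\tO(\eps))\zeta_r+\tO(1/d)$. Hence $\zeta_r=\tO(1/d)$ at $r=5\ell$. For a user $u$, put
\[
\xi_u=p\sum_{w\sim u}\big(\E b_w(\{u\})-y\big),\qquad \omega_u=c^2(PCP)(u,u).
\]
Both are $\tO(1/d)$. Let $\phi$ be a smooth function of $m=p\sum_{w\sim u}b_w(\{u\})$. By Taylor's theorem, $\E\phi(m)$ exceeds its value for independent $b_w$ of mean $y$ by
\[
\phi'(cy)\,\xi_u+\tfrac12\phi''(cy)\,\omega_u+\tO(\eps/d).
\]
The remainder is controlled by Lemma~\ref{lem:conc} and $\Var m=O(1/d)$.

Let $S$ be the set of users $u$ with at most one open neighbor outside $K_r(G-u)$. The corresponding $\phi(m)$ is $(1+m)e^{-m}$ up to $O(1/d)$, and likewise for its derivatives. So
\begin{equation}\label{eq:S}
\PP(u\in S)\approx(1-py)^d+cxy-cxy\,\xi_u+\tfrac12x(cy-1)\,\omega_u .
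\end{equation}
Next let $A$ be the open neighborhood of an AP $v$. For $u\in A$, the same expansion and \eqref{eq:resp} give, conditionally on $A$,
\[
\E\pi_u(\{v\}\cup A)\approx x\Big[1-\xi_u+\tfrac12\omega_u+cy(PM)(u,v)-\sum_{u'\in A\setminus\{u\}}M(u,u')\Big].
\]
Also $\Cov(\pi_u,\pi_{u'})\approx c^2x^2(P\Sigma P)(u,u')$. Expand the product in \eqref{eq:joint} to second order and use \eqref{eq:avg}. With $K=K_{r+1}(G)$, we obtain
\begin{equation}\label{eq:K}
\PP(v\notin K)\approx(1-px)^d+cxy\big(P(\xi-\tfrac12\omega)\big)(v)
+\Big[-y\Gamma M+(1-x)\Gamma M+\frac{\Gamma^2\Sigma}{2y}\Big](v,v).
\end{equation}

\emph{Step 4: the cover.} Every open neighbor of $S$ lies in $K$. So $K$ and the users outside $S$ cover $G_p$, and $n-\nu(G_p)\ge|S|-|K|$. Sum \eqref{eq:S} over users and \eqref{eq:K} over APs. The terms in $\xi$ cancel. With traces taken over APs, the terms in $\omega$ total $-\frac x2\sum_u\omega_u=-\tr(\Gamma C)/(2y)$. Since $\Gamma C-\Gamma^2\Sigma=y\kappa\Gamma M$ and $\tr(\Gamma M)=\Lambda(G)$,
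\[
n(1-f(G))\ge n(1-f_\infty)+\frac\kappa2\Lambda(G)-\tO(n\eps/d).
\]
This is \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}
Write $\delta=\delta(G)$. Part 3 follows from Theorem~\ref{thm:formula}, Lemma~\ref{lem:tree} and $\Lambda(G)/n\ge\theta^2(1-\delta)/d$. Parts 1 and 2 need one more lemma.

\begin{lemma}\label{lem:stab}
After adding isolated vertices, $G$ can be changed by $O(\delta nd)$ edge edits into a disjoint union of copies of $K_{d,d}$ and isolated vertices.
\end{lemma}

\begin{proof}
Let $N(u)$ be the neighborhood of $u$ in $G$. The function $s(u,u')=1-|N(u)\cap N(u')|/d$ is a pseudometric on users. Put $\delta_u=\frac1d\sum_{u'}s(u,u')(1-s(u,u'))$. Counting walks gives
\begin{equation}\label{eq:count}
\sum_{u'}(1-s(u,u'))=d,\qquad \sum_u\delta_u=\delta n .
\end{equation}
Call $u$ \emph{good} if $\delta_u\le0.01$. At most $100\delta n$ users are not good. By \eqref{eq:count}, a good user has at least $0.9d$ users at distance less than $0.1$. If two good users had distance in $[0.3,0.7]$, each would therefore have $\delta_u\ge0.9\cdot0.16$, a contradiction. So distance less than $0.3$ is an equivalence relation on good users.

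In each class choose a pivot $u$ minimizing $\delta_u$, and let $U_u=\{u':s(u,u')<0.3\}$. These sets are disjoint and cover the good users. Each has at least $0.9d$ members, and every member $u'$ has $\delta_{u'}\ge\delta_u$. Thus
\begin{equation}\label{eq:piv}
d\sum_{\text{pivots }u}\delta_u=O(\delta n).
\end{equation}
By \eqref{eq:count} and the definition of $\delta_u$, we have $|U_u|=d+O(\delta_ud)$, and $O(\delta_ud^2)$ edges join $N(u)$ to users outside $U_u$. Hence all but $O(\delta_ud)$ APs in $N(u)$ have more than half their neighbors in $U_u$. Assign those APs to $u$. No AP is assigned twice.

Trim $U_u$ to at most $d$ users, pad both sides to size $d$ with new vertices, and complete the block to $K_{d,d}$. It retains $d^2-O(\delta_ud^2)$ edges of $G$. Delete all edges outside the blocks. By \eqref{eq:piv} and the bound on users that are not good, this takes $O(\delta nd)$ edits.
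\end{proof}

Let $c<e$, and let $m$ be the number of copies in Lemma~\ref{lem:stab}. Counting edges gives $|m-n/d|=O(\delta n/d)$. Lemma~\ref{lem:edit} gives
\[
\mathcal E(K_{d,d})=O(\eps),\qquad \mathcal E(G)-m\,\mathcal E(K_{d,d})=O(\eps\delta n/d).
\]
Therefore
\[
n\big(f(K_{d,d})-f(G)\big)=(x-\tfrac12)\Big[\frac nd\Lambda(K_{d,d})-\Lambda(G)\Big]+O(\eps\delta n/d).
\]
The bracket equals $\sum_{k\ge2}\theta^k(n/d-\frac12\tr P^{2k})$. All its terms are nonnegative, and the first is $\theta^2\delta n/d$. By Lemma~\ref{lem:tree}, $x-\frac12$ has a positive limit for $c<\ln4$ and a negative limit for $\ln4<c<e$. Since $\eps\to0$, parts 1 and 2 follow. \qed

\end{document}
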